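# Censoring Several Attributes at Once: Optimal Monotone Questions for Joint CDF Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically censored randomized response (ACRR) compares one number with a threshold and discloses the respondent's category only together with a harmless answer. With $d$ numerical attributes, the same guarantee permits any question "does your record lie in $D$?" with $D$ closed downwards. We determine which of these questions should be asked to estimate the joint CDF in the supremum norm. Let $N=n(1-e^{-\epsilon})$, and assume fixed $d$, bounded marginal densities, at most $N$ categories, and one question for each of $n$ respondents. If the questions are chosen in advance, the minimax risk has exact order $(\log^{2d-1}N/N)^{1/3}$. If they may depend on earlier reports, it has exact order $(\log N/N)^{1/3}$, so additional attributes cost only a constant factor. For $d\ge2$, the two obvious extensions of ACRR cannot match these rates. Coordinatewise thresholds have risk of order $(\log N/N)^{1/(d+2)}$ without adaptivity, and at least $(\log^2N/N)^{1/3}$ with it. Thresholds on nonnegative linear scores have risk at least of order $1/\log^2N$.

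## 1. Introduction

Sensitivity often has a direction. A respondent may readily admit to a small debt and refuse to admit to a large one, especially next to an identifying category. Hu & Liu (2026) built ACRR on this observation. The collector issues a threshold. A respondent below it reveals her category with probability $1-e^{-\epsilon}$, and everyone else sends one common censored symbol. From these reports they estimate the category-specific CDFs, with a uniform error bound of order $(\log n/n)^{1/3}$.

A survey seldom has only one such attribute. Debt, arrears and insurance claims are all sensitive when large, and their joint distribution is often the object of interest. Two extensions suggest themselves: issue one threshold per attribute, or reduce the record to a weighted sum and threshold that.

The privacy requirement allows much more. It only demands that the set of harmless records be closed downwards. On a line, every such set is given by a threshold, so this freedom cannot be seen in the original setting. In the plane, its boundary can be any descending staircase. We ask whether the freedom is useful.

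One might expect that it is not, since a coordinatewise threshold already queries the CDF directly. Table 1 shows otherwise. The reason is that a staircase has many corners, which can be moved independently, so one answer carries information about many regions.

*Table 1. Order of the minimax supremum-norm risk for fixed $d\ge2$ and bounded marginal densities, with $N=n(1-e^{-\epsilon})$. All entries are proved below.*

| Questions | Chosen in advance | Adaptive |
|---|---|---|
| Nonnegative linear scores | at least $\log^{-2}N$ | at least $\log^{-2}N$ |
| Coordinatewise thresholds | $(\log N/N)^{1/(d+2)}$ | at least $(\log^2N/N)^{1/3}$ |
| All monotone questions | $(\log^{2d-1}N/N)^{1/3}$ | $(\log N/N)^{1/3}$ |

### 1.1. Related works

Utility-optimized local differential privacy (ULDP) is due to Murakami & Kawamoto (2019). Other asymmetric notions include one-sided privacy (Kotsogiannis et al., 2020) and context-aware privacy (Acharya et al., 2020). Random threshold questions were used for private CDF estimation by Liu et al. (2024) and Hu & Liu (2026), in both cases for one numerical attribute.

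Without privacy, coordinatewise thresholds produce multivariate current status data. Gao & Wellner (2013) obtained a cube-root Hellinger rate for that model, with a logarithmic factor whose exponent grows with $d$. Fang et al. (2021) proved related results for regression. The closest work on uniform error is Castiglioni et al. (2026), who reach accuracy $\alpha$ on a grid with $\alpha^{-3}\log^{O(d)}(1/\alpha)$ adaptive coordinatewise queries. Our results include the non-private case $\epsilon=\infty$. For bounded marginal densities, monotone questions reduce this count to the optimal $\alpha^{-3}\log(1/\alpha)$, and no coordinatewise algorithm can do so when $d\ge2$.

Symmetric local privacy with non-monotone queries attains $1/(\epsilon\sqrt n)$ up to logarithms (Cormode et al., 2019; Liu et al., 2026). This is faster in $n$ and worse in its dependence on small $\epsilon$. In those protocols a single report can carry evidence about both a large value and the category. Our optimality statements concern censoring mechanisms, which exclude this.

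We borrow several tools:

- dyadic range decompositions, as in Cormode et al. (2019), and random signs, as in Charikar et al. (2002);
- noisy binary search by reweighting (Burnashev & Zigangirov, 1974; Karp & Kleinberg, 2007);
- the Hilbert kernel as an obstruction to taking partial sums (Kwapień & Pełczyński, 1970);
- the Riesz-product proof (Temlyakov, 1995) of the small ball inequality of Talagrand (1994);
- the instability of limited-angle tomography (Davison, 1983).

### 1.2. Outline

Section 2 fixes notation. Section 3 defines the mechanism and describes the two protocols. Section 4 states the rates, and Section 5 discusses implementation. The Appendix contains a sample question, the full adaptive protocol and the proofs.

## 2. Preliminaries

Order $[0,1)^d$ coordinatewise. A Borel set $D$ is a *down-set* if $x\le x'$ and $x'\in D$ imply $x\in D$. We consider three classes of questions:

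- $\mathcal D$, all down-sets;
- $\mathcal O$, the orthants $\{x\le t\}$;
- $\mathcal H$, the sets $\{w\cdot x\le s\}$ with $w\ge0$.

A *box* is a product of half-open intervals. Two boxes are *incomparable* if no point of either is below or equal to a point of the other. A family of pairwise incomparable boxes is *free*. We write $\chi(\mathcal B)$ for the least number of free families into which a family $\mathcal B$ can be partitioned. Empty boxes are ignored.

For $t\in[0,1)^d$, let $t^{(j)}$ be $t$ with each coordinate rounded down to a multiple of $2^{-j}$. In particular, $t^{(0)}=0$.

## 3. Methodology

### 3.1. Problem Formulation

There are $n$ respondents with i.i.d. records $(X,Y)\in[0,1)^d\times\{1,\dots,K\}$. Let $\mathcal P$ be the class of laws under which every coordinate of $X$ has a density bounded by $M$. No joint density is required. Put
$$\mu_k(B)=\mathbb P(X\in B,Y=k),\qquad \mu=(\mu_1,\dots,\mu_K),\qquad \mu_+=\sum_k\mu_k .$$
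The target is $F_k(t)=\mathbb P(X\le t,Y=k)$, and the main loss is
$$\|\widehat F-F\|_\infty=\max_k\sup_t|\widehat F_k(t)-F_k(t)|.$$

### 3.2. Data Collection

Fix $\epsilon\in(0,\infty]$, and set $r=1-e^{-\epsilon}$ and $N=nr$.

**Definition 1** (ACRR with question $D$). *The respondent draws a private coin $V\sim\mathrm{Bernoulli}(r)$ and reports*
$$Z=V\,\mathbf 1\{X\in D\}\,e_Y\in\{0,e_1,\dots,e_K\}.$$
*The value $0$ is the censored symbol.*

This is the mechanism of Hu & Liu applied to the bit $\mathbf 1\{X\notin D\}$, so their ULDP guarantee for the coarsened record carries over. The next statement explains the role of down-sets.

**Proposition 1.** *Let $\epsilon<\infty$.*

*(a) The channel of Definition 1 satisfies $\mathbb P(z\mid x',y)\le e^\epsilon\,\mathbb P(z\mid x,y)$ for all $z$, $y$ and $x\le x'$ if and only if $D$ is a down-set.*

*(b) Consider any channel with countably many outputs. Suppose that one output, $0$, has probability at least $e^{-\epsilon}$ under every input, and that every other output has probability nonincreasing in $x$. On records with a fixed category, this channel can be simulated by one ACRR question with a random down-set.*

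*Proof.* (a) The probability of $0$ always lies in $[e^{-\epsilon},1]$. The probability of $e_y$ is $r\mathbf 1_D(x)$, which satisfies the inequality exactly when $D$ is a down-set.

(b) Let $q(z\mid x)$ be the channel, so that $\sum_{z\ne0}q(z\mid 0)\le r$. Draw $(z,s)$ with density $1/r$ on $\{z\ne0,\ 0<s<q(z\mid0)\}$, and ask $D=\{x:q(z\mid x)>s\}$. With the remaining probability ask $D=\emptyset$. Output $z$ if the report is uncensored, and $0$ otherwise. Then $z$ has probability $q(z\mid x)$. ∎

Our lower bounds use only one category. By (b), those for $\mathcal D$ apply to all channels of this kind.

Each respondent answers one question. A design is *non-adaptive* if $(D_1,\dots,D_n)$ is independent of the records and coins, with any joint law. It is *adaptive* if $D_i$ may also depend on earlier reports. For a class $\mathcal C$ of questions, define
$$R^{\rm na}(\mathcal C)=\inf_{\text{non-adaptive design},\ \widehat F}\ \sup_{\mathcal P}\ \mathbb E\|\widehat F-F\|_\infty,$$
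and define $R^{\rm ad}(\mathcal C)$ in the same way over adaptive designs.

### 3.3. Recovering the Distribution from Random Staircases

A *shape* is a vector $j\in\{1,2,\dots\}^d$. It divides the cube into cells, and $x$ lies in the cell with index $c^j(x)=(\lfloor2^{j_a}x_a\rfloor)_{a\le d}$. Write $|c|=\sum_ac_a$ and $H_j=\sum_a2^{j_a}$. The box $[0,t)$ is the disjoint union, over all shapes, of
$$B_j(t)=\prod_a\big[t_a^{(j_a-1)},t_a^{(j_a)}\big).\tag{1}$$
Each $B_j(t)$ is empty or is a cell of shape $j$.

**Algorithm 1** (Non-adaptive protocol)

**Input:** a finite set $\mathcal J$ of shapes. Put $W=\sum_{j\in\mathcal J}\sqrt{H_j}$.

1. Independently for each respondent, draw $j\in\mathcal J$ with probability $\sqrt{H_j}/W$. Draw $\ell$ uniformly from $\{0,\dots,H_j-1\}$, and an independent fair bit $\xi(c)$ for each cell.
2. Ask $D=\{x:|c^j(x)|+\xi(c^j(x))\le\ell\}$.
3. For the cell $B$ of shape $j$ and index $c$, set
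$$\widehat\mu(B)=\frac{2W\sqrt{H_j}}{N}\sum_{i=1}^n\mathbf 1\{j_i=j,\ \ell_i=|c|\}\,(1-2\xi_i(c))\,Z_i,$$
where $(j_i,\ell_i,\xi_i)$ is the draw for respondent $i$.
4. Return $\widehat F(t)=\sum_{j\in\mathcal J}\widehat\mu(B_j(t))$, with each component clipped to $[0,1]$.

The set in step 2 is a down-set. Indeed, moving up to a different cell raises $|c|$ by at least one and lowers $\xi$ by at most one.

### 3.4. Adaptive Questions

Algorithm 1 must provide for every aspect ratio, because it does not know where the mass lies. An adaptive collector can locate the mass within each thin slab and measure only the relevant boxes. Those boxes have irregular sizes, however, and they must still be measured many at a time. Two lemmas make this possible.

**Lemma 1** (Measurement). *Let $\mathcal B$ be a finite family of boxes, $0<\eta\le1$ and $x\ge1$. For an absolute constant $C$, down-set questions to $\chi(\mathcal B)\lceil Cx/(r\eta^2)\rceil$ respondents give estimates of all $\mu_k(B)$ and $\mu_+(B)$, $B\in\mathcal B$. Each estimate has error above $\eta$ with probability at most $e^{-x}$.*

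**Lemma 2** (Colouring). *Let $d\ge2$, and cut the cube into $m$ slabs $S_i=\{(i-1)/m\le x_1<i/m\}$. For each $i$ and each $b\ge2$, let $\Pi_{i,b}$ be any partition of $[0,1)$ into intervals whose endpoints are multiples of $1/m$. Suppose $\mathcal B$ consists, for each $i$, of at most $Q$ boxes*
$$S_i\cap\{x_b\in I_b\text{ for all }b\ge2\},\qquad I_b\in\Pi_{i,b}.$$
*Then $\chi(\mathcal B)\le3dm\sqrt Q$.*

Measuring these boxes separately would require up to $mQ$ groups of respondents. The saving of $\sqrt Q$ makes the costs of the successive scales geometrically summable, which removes all additional logarithms. Appendix B gives the protocol.

## 4. Asymptotic properties

Throughout, $2\le M\le N$, $K\le N$, and $N$ exceeds a constant depending on $d$. Constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $d$ and $M$. In particular, they do not depend on $\epsilon$ or $K$.

**Theorem 1** (Adaptive monotone questions). *For every $d\ge1$,*
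$$R^{\rm ad}(\mathcal D)\asymp\Big(\frac{\log N}{N}\Big)^{1/3}.$$
*Here the constants depend only on $d$.*

Since $M$ may be as large as $N$, the marginal scales need to be known only very roughly. Without adaptivity, each additional attribute has a precise logarithmic price.

**Theorem 2** (Non-adaptive monotone questions). *For every $d\ge1$,*
$$R^{\rm na}(\mathcal D)\asymp\Big(\frac{\log^{2d-1}N}{N}\Big)^{1/3}.$$
*Algorithm 1 with $\mathcal J=\{1,\dots,J\}^d$ attains this rate for a suitable $J$.*

For integrated loss, that price disappears.

**Theorem 3** (Integrated error). *For every $d\ge1$ and questions in $\mathcal D$, the minimax value over $\mathcal P$ of $\mathbb E\sum_k\int(\widehat F_k-F_k)^2\,dt$ has order $N^{-2/3}$, with or without adaptivity. Algorithm 1 attains it for a suitable $\mathcal J$.*

The last result shows that simpler questions do not suffice for Theorems 1 and 2.

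**Theorem 4** (Thresholds and linear scores). *For every $d\ge2$,*

$$\text{(a)}\ \ R^{\rm na}(\mathcal O)\asymp\Big(\frac{\log N}{N}\Big)^{\frac1{d+2}},\qquad
\text{(b)}\ \ R^{\rm ad}(\mathcal O)\gtrsim\Big(\frac{\log^2N}{N}\Big)^{\frac13},\qquad
\text{(c)}\ \ R^{\rm ad}(\mathcal H)\gtrsim\frac1{\log^2N}.$$

**Remark 1.** The question in Algorithm 1 is close to a threshold on the linear score $\sum_a2^{j_a}x_a$. It rounds each term and adds one random bit. By Theorems 2 and 4(c), this modification turns an at best logarithmic rate into a polynomial one.

## 5. Implementation

The analysis of Algorithm 1 uses only pairwise independence of the bits $\xi(c)$ within a question. They can therefore be generated by a random affine function, over $\mathbb F_2$, of the binary digits of $c$. For fixed $d$, a question then takes $O(\log N)$ bits to describe. The estimator is a clipped sum and requires no optimization.

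The adaptive protocol uses a number of rounds that is polylogarithmic in $N$. Its constants were chosen to simplify the proof. We report no experiments and do not claim that it outperforms Algorithm 1 at ordinary sample sizes.

## 6. Conclusion and Future Work

A direction of sensitivity requires monotone questions, and in several dimensions these are much richer than thresholds. Under bounded marginal densities, adaptive monotone questions recover the one-dimensional uniform rate in every fixed dimension. Non-adaptive ones lose exactly a factor of order $\log^{2(d-1)/3}N$.

Some questions remain open. We have not tracked the dependence of the constants on $d$. Parts (b) and (c) of Theorem 4 are only lower bounds. Finally, for $d\ge2$ the lower bounds in Theorems 2 and 4(a) use joint densities that grow with $N$, so a bound on the joint density might improve those two rates.

## A. A sample question

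Divide debt and insurance claims into four brackets each. One outcome of Algorithm 1, with $j=(2,2)$ and $\ell=3$, is the following card.

| Claims \ Debt | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| 3 | ● | | | |
| 2 | ● | | | |
| 1 | ● | ● | ● | |
| 0 | ● | ● | ● | |

The respondent tosses a fair coin in private. She names her category if it shows tails and her cell is marked. Otherwise she answers "pass". This corresponds to $\epsilon=\log2$.

## B. Full adaptive protocol

Put $T=\lceil1000\log N\rceil$. To *measure* a family of boxes means to apply Lemma 1 with new respondents. Unless a category is named, mass means $\mu_+$.

**Algorithm 2** (Search)

**Input:** a box with one side divided into $m$ consecutive cells, targets $w_-,w_+\ge0$, and a tolerance $\eta$. Let $g_-(c)$ and $g_+(c)$ be the masses of the parts of the box strictly before and strictly after cell $c$.

Give each cell weight one, and repeat the following $T$ times.

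1. Choose $c$ so that the cells $\le c$ and the cells $\ge c$ each carry at least half of the weight.
2. Measure $g_-(c)$ and $g_+(c)$ with tolerance $\eta$ and $x=6$.
3. If $\widehat g_-(c)>w_-+\eta$, halve the weights of the cells $\ge c$. Otherwise, if $\widehat g_+(c)>w_++\eta$, halve the weights of the cells $\le c$. Otherwise, *accept* $c$.

Return a median of the accepted cells, counted with multiplicity. If none was accepted, return the first cell.

**Algorithm 3** (Slab CDFs, written for direction 1)

**Input:** the grid of mesh $1/m$ with slabs $S_1,\dots,S_m$, a tolerance $\eta\le1$, and an integer $q\ge1$.

1. **Find partitions.** Put $v_0=2^q\eta$ and $v_{p+1}=v_p/2+2\eta$. For each $b\ge2$, start with $[0,1)$ as the only *active* interval in each slab, and run phases $p=0,\dots,q-1$.
   - For every slab $i$ and active interval $I$, run Algorithm 2 on $S_i\cap\{x_b\in I\}$ in direction $b$, with $w_\pm=v_p/2$.
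   - Run these searches in lockstep, measuring all boxes of a step as one family.
   - Split each $I$ into the returned cell and the parts on either side. The nonempty side parts are active in the next phase.

   Call the final partitions $\Pi_{i,b}$. Each has fewer than $2^{q+1}$ intervals.
2. **Form blocks.** Pad each $\Pi_{i,b}$ with empty intervals to length $2^{q+1}$. Merge neighbours dyadically to obtain nested partitions of depths $0,\dots,q+1$. A *block of type* $l\in\{0,\dots,q+1\}^{d-1}$ in slab $i$ is a box of that slab whose side in direction $b$ has depth $l_b$. For $l\ne0$, its *parent* is the containing block obtained by lowering the first nonzero entry of $l$ by one.
3. **Measure blocks.** Treat the types one at a time, in order of increasing $\sum_bl_b$, with tolerance $\eta$ and $x=10\log N$. Measure all blocks of type $0$. For any other type, measure as one family the blocks whose parent has estimated mass above $2\eta$. Give unmeasured blocks the estimate zero. Abort and return zero if a type requires more than $2^{q+1}$ blocks in one slab.
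4. **Output.** To estimate $\mu_k(S_i\cap\{x_b<t_b,\ b\ge2\})$, round each $t_b$ down to an endpoint of $\Pi_{i,b}$. The resulting box is a disjoint union of at most $(q+2)^{d-1}$ blocks. Add their estimates.

**Algorithm 4** (Complete protocol, $d\ge2$)

**Input:** an integer $J$. Put $h=2^{-J}$.

1. **Rescale.** For each coordinate $a$ and each $1\le i<2^J$, run Algorithm 2 on the whole cube in direction $a$. Use $\lceil M/h\rceil$ equal cells, $w_-=ih$, $w_+=1-ih$ and $\eta=h$. Sort the left endpoints of the returned cells into $z_{a,1}\le z_{a,2}\le\cdots$. Define the monotone map
$$\Phi(x)_a=h\,\#\{i:z_{a,i}\le x_a\}.$$
All later questions concern $X'=\Phi(X)$. This is allowed because preimages of down-sets under $\Phi$ are down-sets.
2. **Estimate slabs.** For each direction and each $j=1,\dots,J$, put $s=J-j$ and run Algorithm 3 with
$$m=2^j,\qquad\eta=2^{-J-s/8},\qquad q=3+\lceil9s/8\rceil.\tag{2}$$
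3. **Add.** Put $t'=\Phi(t)$. Pass from $t'^{(0)}=0$ to $t'^{(J)}=t'$ by refining, at each level $j$, one coordinate at a time. Each step adds to the box $[0,\cdot)$ either nothing or a set estimated in step 2: a slab of width $2^{-j}$, cut off at multiples of $2^{-j}$ in the other directions. Let $\widehat F_k(t)$ be the sum of these estimates, clipped to $[0,1]$.

## C. Proof of main results

### C.1. Upper bounds in Theorems 2, 3 and 4(a)

Let $B$ be the cell of shape $j$ and index $c$. In Algorithm 1, the event $\{j_i=j,\ \ell_i=|c|\}$ has probability $1/(W\sqrt{H_j})$. On this event, changing $\xi_i(c)$ from $1$ to $0$ adds exactly $B$ to the question, and the membership of any other cell is independent of $\xi_i(c)$. Hence $(1-2\xi_i(c))Z_i$ has conditional mean $r\mu(B)/2$, and $\widehat\mu(B)$ is unbiased.

Before clipping, $\widehat F(t)$ is an average of $n$ i.i.d. vectors. Each respondent contributes to at most one shape. These vectors therefore have norm at most $2W^2/r$ and second moment at most
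$$\sum_{j\in\mathcal J}\frac1{W\sqrt{H_j}}\cdot\frac{4W^2H_j}{r^2}\cdot r=\frac{4W^2}{r}.\tag{3}$$

**Theorem 2.** Take $\mathcal J=\{1,\dots,J\}^d$ with $2^{-J}\asymp(\log^{2d-1}N/N)^{1/3}$. Then $W\lesssim2^{J/2}J^{d-1}$. The estimate depends on $t$ only through $t^{(J)}$, and its mean before clipping is $F(t^{(J)})$. This differs from $F(t)$ by at most $dM2^{-J}$.

Apply Bernstein's inequality and a union bound over the $K2^{Jd}$ values. With probability at least $1-1/N$, all deviations from the mean are
$$\lesssim\sqrt{W^2\log N/N}+W^2\log N/N\lesssim2^{-J}.$$
The loss never exceeds one, so the bound also holds in expectation.

**Theorem 3.** Put $j_*=\max_aj_a$ and $\rho=\sum_aj_a-j_*$, and take $\mathcal J=\{j:j_*+\rho/4\le J\}$. At most $d(\rho+1)^{d-1}$ shapes have given values of $(j_*,\rho)$. Thus
$$W\lesssim\sum_{\rho\ge0}(\rho+1)^{d-1}2^{J/2-\rho/8}\lesssim2^{J/2}.$$

A cell $B$ of shape $j$ has mass at most $M2^{-j_*}$, and the set $\{t:B_j(t)=B\}$ has volume at most $2^{-j_*-\rho}$. Consequently,
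$$\int\|\mu(B_j(t))\|_2^2\,dt\le2^{-j_*-\rho}\sum_B\mu_+(B)^2\le M2^{-2j_*-\rho}.$$
By (1) and the triangle inequality, the $L_2$ norm of the bias is at most
$$\sqrt M\sum_{j\notin\mathcal J}2^{-j_*-\rho/2}\lesssim\sum_{\rho\ge0}(\rho+1)^{d-1}2^{-J-\rho/4}\lesssim2^{-J}.$$
By (3), the integrated variance is $\lesssim2^J/N$. Choose $2^J\asymp N^{1/3}$.

**Theorem 4(a).** Divide the respondents equally among the orthants with corners on the grid of mesh $1/m$, and average $Z/r$ within each group. Take $m\asymp(N/\log N)^{1/(d+2)}$. Bernstein's inequality and rounding give risk
$$\lesssim\sqrt{m^d\log N/N}+dM/m\lesssim1/m.\qquad∎$$

### C.2. Proofs of Lemmas 1 and 2

**Lemma 1.** It suffices to treat one free family. Let $U$ be its union and $\bar U$ the downward closure of $U$. Draw independent signs $\sigma_B$, and put
$$D=\bar U\setminus\bigcup_{B:\,\sigma_B=-1}B.$$

To see that $D$ is a down-set, let $y\le x$ with $x\in D$. Then $y\in\bar U$. Suppose $y$ lies in a removed box $B$. We have $x\le z$ for some point $z$ of a box $B'$ in the family. Freeness forces $B'=B$, and then $y\le x\le z$ gives $x\in B$. This contradicts $x\in D$.

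The variable $2\sigma_BZ_k/r$ has mean $\mu_k(B)$, absolute value at most $2/r$, and variance at most $4/r$. The same holds for $2\sigma_B\sum_kZ_k/r$, with mean $\mu_+(B)$. Use new signs for every respondent and apply Bernstein's inequality. ∎

**Lemma 2.** *Step 1: two coordinates.* Fix $b$, and regard intervals as subsets of the grid cells $\{1,\dots,m\}$. Order the pairs $(i,I)$, $I\in\Pi_{i,b}$, by
$$(i,I)\prec(i',I')\iff i<i'\ \text{ and }\ \min I>\max I'.$$
This is a strict partial order. If two boxes have related pairs, one has the smaller first coordinate and the larger $b$-th coordinate. They are therefore incomparable.

Consider an antichain of $\prec$ with $n_i$ members in slab $i$. Let $c_i$ be the largest value of $\min I$ among its members in slabs $\le i$, with $c_i=1$ if there are none. Every member in slab $i$ has $\max I\ge c_{i-1}$.

The intervals within one slab are disjoint. So if $n_i\ge2$, the highest has $\min I\ge c_{i-1}+n_i-1$. Hence $c_i\ge c_{i-1}+n_i-1$, which also holds trivially for $n_i\le1$. Summing over $i$ gives $\sum_in_i\le2m-1$.

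By Dilworth's theorem (1950), a finite poset can be partitioned into as many chains as its largest antichain has elements. The pairs thus split into fewer than $2m$ chains.

*Step 2: light sides.* Call $I\in\Pi_{i,b}$ *light* if it is the $b$-th side of at most $\sqrt Q$ boxes of $\mathcal B$ in slab $i$, and *heavy* otherwise. For a box with a light side, choose one such side $I_b$. Colour the box by the triple consisting of $b$, the chain containing $(i,I_b)$, and its position in a list of the boxes of slab $i$ with that side.

Distinct boxes of one colour have distinct pairs in one chain, so they are incomparable. This uses at most $2(d-1)m\sqrt Q$ colours.

*Step 3: heavy sides.* Each $\Pi_{i,b}$ has at most $\sqrt Q$ heavy intervals. Rank them from left to right, starting at one. Colour a box with only heavy sides by its slab and the sum of the ranks of its sides.

Of two distinct boxes with the same colour, each is higher than the other in some coordinate, so they are incomparable. This uses at most $(d-1)m\sqrt Q$ further colours. ∎

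### C.3. Upper bound in Theorem 1

For $d=1$, rescale as in step 1 of Algorithm 4 and measure the $2^J$ initial intervals of the new grid separately. This has error $O(2^{-J})$ and costs $O(2^{3J}\log N/r)$ respondents, by the estimates below. We now take $d\ge2$. Constants in this subsection depend only on $d$.

**Lemma 3.** *In Algorithm 2, suppose the box has mass at most $w_-+w_+$, and $m\le N^3$. With probability at least $1-N^{-10}$, the returned cell satisfies $g_\pm(c)\le w_\pm+2\eta$.*

*Proof.* Call such cells *good*. They are consecutive, since $g_-$ is nondecreasing and $g_+$ is nonincreasing. Let $c^*$ be the last cell with $g_-(c^*)\le w_-$. The mass assumption gives $g_+(c^*)\le w_+$.

Call a step *accurate* if both measurement errors are at most $\eta$. Given the past, a step is inaccurate with probability at most $2e^{-6}<1/100$. This remains true when searches share measurements. The number of inaccurate steps is thus dominated by a $\mathrm{Binomial}(T,1/100)$ variable. By Hoeffding's inequality, it exceeds $T/10$ with probability at most $e^{-T/100}\le N^{-10}$. Assume that it does not.

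An accurate step never lowers the weight of $c^*$ and accepts only good cells. Every step that does not accept multiplies the total weight by at most $3/4$. If there are $A$ such steps, then
$$2^{-T/10}\le m(3/4)^A.$$
Since $\log m\le T/20$, this gives $A<T/2$. More than $T/2$ cells are therefore accepted, and at most $T/10$ of them are not good. Their median is good. ∎

**Lemma 4.** *In Algorithm 3, suppose $m2^q\le N$. The algorithm always uses*
$$\lesssim q^{d-1}\,m\,2^{q/2}\,\frac{\log N}{r\eta^2}$$
*respondents. If every slab has mass at most $2^q\eta$, then with probability at least $1-N^{-2}$ its error is $\lesssim q^{d-1}\eta$ for all slabs, categories and grid points $t$.*

*Proof.* Every measured family satisfies Lemma 2 with $Q=2^{q+1}$. In step 1, we take the trivial partition in all directions other than $b$. That step makes $(d-1)qT$ measurements with $x=6$. Step 3 makes at most $(q+2)^{d-1}$ measurements with $x=10\log N$. Lemma 1 now gives the cost.

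There are at most $dN$ searches, and at most $2(K+1)N(q+2)^{d-1}$ estimates in step 3. By a union bound, with probability at least $1-N^{-2}$ every search has at most $T/10$ inaccurate steps and all these estimates are within $\eta$. We work on this event.

By the proof of Lemma 3 and induction, each active interval in phase $p$ has mass at most $v_p$ within its slab. Since $v_q\le5\eta$, every interval of $\Pi_{i,b}$ is a single grid cell or has mass at most $5\eta$. A grid point cannot be interior to a single cell. The rounding in step 4 therefore loses mass at most $5(d-1)\eta$.

A parent with estimate above $2\eta$ has mass above $\eta$. A slab contains at most $2^q$ such parents of a given type. Each has at most two children of a given type, so the algorithm does not abort.

An unmeasured block lies in a measured ancestor with estimate at most $2\eta$, so its mass is at most $3\eta$. All block estimates are thus within $3\eta$. The total error is at most $3(q+2)^{d-1}\eta+5(d-1)\eta$. ∎

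We can now analyse Algorithm 4. Its first step uses $\lesssim2^{3J}\log N/r$ respondents. By Lemma 4 and (2), its second step uses
$$\lesssim\frac{\log N}{r}\sum_{s\ge0}(s+1)^{d-1}\,2^{J-s}\,2^{9s/16}\,2^{2J+s/4}
=\frac{2^{3J}\log N}{r}\sum_{s\ge0}(s+1)^{d-1}2^{-3s/16}.$$
The series converges. We may therefore choose $h=2^{-J}\asymp(\log N/N)^{1/3}$ so that at most $n$ respondents are used. For large $N$, the size conditions of Lemmas 3 and 4 then hold.

Let $G_a$ be the CDF of $X_a$. Each cell in step 1 has mass at most $h$. By Lemma 3, the left endpoint $z$ returned by the $i$-th search satisfies $|G_a(z)-ih|\le3h$, except with probability $N^{-10}$. Sorting preserves these inequalities.

When all of them hold, every dyadic slab of width $2^{-j}$, $j\le J$, has $X'$-mass at most
$$2^{-j}+6h\le7\cdot2^{-j}\le2^q\eta .$$
So Lemma 4 applies. Also, with coordinatewise inequalities,
$$\{X'<\Phi(t)\}\subseteq\{X\le t\}\subseteq\{X'\le\Phi(t)\},$$
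and the outer events differ in probability by at most $7dh$. With probability at least $1-1/N$, we obtain
$$\|\widehat F-F\|_\infty\lesssim h+\sum_{s\ge0}(s+1)^{d-1}2^{-J-s/8}\lesssim h .$$
The loss is at most one, which completes the proof. ∎

### C.4. Tools for the lower bounds

Take $Y\equiv1$, and identify a law with the distribution of $X$. Let
$$C_0=[0,\tfrac14)^d,\qquad C_1=[\tfrac14,\tfrac34)^d,\qquad C_2=[\tfrac34,1)^d .$$
Let $\lambda$ be the mixture of the uniform laws on these cubes with weights $\frac14,\frac12,\frac14$. It has uniform marginals.

Suppose $\mu$ and $\mu'$ agree outside $C_1$ and give mass at least $1/8$ to each of $C_0$ and $C_2$. If a down-set $D$ has $\mu(D)\ne\mu'(D)$, then it meets $C_1$ without containing it. It therefore contains $C_0$ and misses $C_2$, so both masses lie in $[1/8,7/8]$.

Let $P_\mu$ denote the law of the transcript. The $\chi^2$ bound for Bernoulli laws and the chain rule give, for every adaptive design,
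$$\mathrm{KL}(P_\mu\,\|\,P_{\mu'})\le64\,r\sum_{i=1}^n\mathbb E_\mu\big[(\mu-\mu')(D_i)^2\big].\tag{4}$$
The two transcript laws are also mutually absolutely continuous.

We use Fano's inequality in the following form. If every fixed decision succeeds with prior probability at most $p$, then any rule succeeds with probability at most $(I+\log2)/\log(1/p)$. Here $I$ is the mutual information between the parameter and the observations.

For $h>0$, put
$$u(y)=\operatorname{sign}(y)\,\mathbf 1\{|y|<h\}/(2h).$$

### C.5. Lower bounds in Theorems 2 and 4(a)

Let $h$ be small, and put
$$L=\log\frac1{16h}\ge2,\qquad m=\Big\lfloor\frac1{32h}\Big\rfloor,\qquad\varphi(y)=\frac{\mathbf 1\{h<|y|<1/16\}}{2Ly}.$$
Both $u$ and $\varphi$ are odd and have $L_1$ norm one. The Fourier transform of $\varphi$ is uniformly small:
$$|\widehat\varphi(\omega)|=\frac1L\Big|\int_h^{1/16}\frac{\sin\omega y}{y}\,dy\Big|\le\frac2L.\tag{5}$$

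**Hypotheses.** Let $\nu_c$ be the signed measure with density
$$h\,u(x_1-c_1)\prod_{b\ge2}\varphi(x_b-c_b).$$
Draw $z$ uniformly from $[3/8,7/16]^d$, and put $c^i=z+2ih(1,\dots,1)$ for $1\le i\le m$. Each $\nu_{c^i}$ is supported in $C_1$ and has total mass zero. Define the probability measures
$$\mu^0=(1-mh)\lambda+\sum_i|\nu_{c^i}|,\qquad\mu^i=\mu^0+\nu_{c^i}.$$

The first marginal density of $\sum_i|\nu_{c^i}|$ is at most $1/2$. Since the centres are spaced $2h$ apart, each other marginal density is at most
$$2\cdot\frac h{2L}\Big(\frac1h+\frac L{2h}\Big)\le1 .$$
Adding $\nu_{c^i}$ changes no marginal if $d\ge2$, and adds at most $1/2$ to the density if $d=1$. All these laws therefore lie in $\mathcal P$.

At the point $c^i$, the distribution function of $\nu_{c^i}$ has absolute value $2^{-d}h$. That of every other $\nu_{c^{i'}}$ vanishes there, because its first factor integrates to zero. For fixed $z$, the hypotheses are thus $2^{-d}h$ apart in the supremum norm.

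**Information.** Fix a down-set $D$. Each of its sections in direction 1 is an interval. The integral of $u(\cdot-c_1)$ over an interval is at most $1/2$ in absolute value, and vanishes unless $c_1$ is within $h$ of an endpoint. Hence the function
$$(c_1,x_2,\dots,x_d)\longmapsto\int\mathbf 1_D(x)\,u(x_1-c_1)\,dx_1$$
has squared $L_2(\mathbb R^d)$ norm at most $h$. Plancherel's theorem and (5), applied in the other coordinates, yield
$$\int_{\mathbb R^d}\nu_c(D)^2\,dc\le h^3(2/L)^{2d-2}.\tag{6}$$

The centre $c^i$ has density at most $16^d$. It is independent of the questions, because the design is non-adaptive. Let $i$ be uniform on $\{1,\dots,m\}$, and reveal $z$ to the estimator. By (4) and (6),
$$I(i;\text{transcript}\mid z)\le\frac1m\sum_i\mathbb E_z\,\mathrm{KL}(P_{\mu^i}\|P_{\mu^0})\lesssim\frac{Nh^3}{L^{2d-2}}.$$

Take $h=\kappa(\log^{2d-1}N/N)^{1/3}$. Then $L\asymp\log m\asymp\log N$. For a small constant $\kappa$, the information is at most $\frac14\log m$. By Fano's inequality, every rule misidentifies $i$ with probability at least $1/2$. The risk is therefore at least $2^{-d}h/4$, which proves Theorem 2.

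**Orthants.** Repeat the construction with $u$ in place of $\varphi$. The marginal bounds and the separation still hold. Now $|\nu_c(\{x\le t\})|\le h$, and this quantity vanishes unless $\|t-c\|_\infty<h$. The information is thus $\lesssim Nh^{d+2}$. Taking $h=\kappa(\log N/N)^{1/(d+2)}$ proves Theorem 4(a). ∎

### C.6. Lower bounds in Theorems 1 and 3

Let $h=1/(4m)$, and cut $[\frac14,\frac34)$ into $m$ intervals of length $2h$ with centres $c_i$. Let $\nu_i$ have density $2^{d-1}h\,u(x_1-c_i)$ on $C_1$. For $\sigma\in\{\pm1\}^m$, the law $\lambda+\sum_i\sigma_i\nu_i$ lies in $\mathcal P$. Its CDF at $(c_i,\frac34,\dots,\frac34)$ differs from that of $\lambda$ by $-\sigma_ih/2$. An error below $h/2$ therefore determines $\sigma$.

A section of a down-set in direction 1 cuts at most one of the $m$ intervals. Hence $\sum_i|\nu_i(D)|\le h/2$. Let $\sigma^i$ be $\sigma$ with its $i$-th sign reversed. By (4),
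$$\frac1m\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\frac{64Nh^2}{m}=256Nh^3.\tag{7}$$

Let $\sigma$ be uniform, and let $A$ be the event that a given rule $\widehat\sigma$ equals $\sigma$. Put
$$\ell_i=\log\frac{dP_\sigma}{dP_{\sigma^i}},\qquad\bar\ell=\frac1m\sum_i\max(\ell_i,0).$$
Since $\mathbb E\max(-\ell_i,0)\le\mathbb Ee^{-\ell_i}=1$, (7) gives $\mathbb E\bar\ell\le256Nh^3+1$. A change of measure gives
$$\mathbb E\Big[\mathbf 1_A\sum_ie^{-\ell_i}\Big]=2^{-m}\sum_\sigma\sum_iP_{\sigma}(\widehat\sigma=\sigma^i)\le1 .$$
By convexity, $\sum_ie^{-\ell_i}\ge me^{-\bar\ell}$. Splitting according to whether $\bar\ell\le\frac12\log m$, we obtain
$$\mathbb P(A)\le m^{-1/2}+\frac{2(256Nh^3+1)}{\log m}.$$
This is at most $1/2$ when $h$ is a small constant multiple of $(\log N/N)^{1/3}$, up to the rounding of $m$. The risk is then at least $h/4$, which proves Theorem 1.

For Theorem 3, take $h\asymp N^{-1/3}$ so that (7) is at most $1/2$. By Pinsker's inequality and Assouad's lemma, every rule gets at least $m/4$ signs wrong on average. The distribution functions of the $\nu_i$ have disjoint supports and squared $L_2$ norms $\gtrsim h^3$. The integrated risk is thus $\gtrsim mh^3\asymp N^{-2/3}$. ∎

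### C.7. Proof of Theorem 4(b) and (c)

In both parts, the perturbations act on the first two coordinates. They are multiplied by the uniform probability on $[\frac14,\frac34)^{d-2}$.

**Part (b).** Rescale $[\frac14,\frac34)^2$ to the unit square, with coordinates $y$. In these coordinates $\lambda$ has density $1/2$ there. Let $L$ be the least integer with $8^L(L+1)^2\ge N$, so that $2^{-L}\asymp(\log^2N/N)^{1/3}$.

For $0\le l\le L$, let $\mathcal R_l$ be the dyadic rectangles with sides $2^{-l}\times2^{l-L}$. There are $S=(L+1)2^L$ rectangles in all. For $R\in\mathcal R_l$, put
$$\psi_R(y)=\mathbf 1_R(y)\sin(2\pi2^ly_1)\sin(2\pi2^{L-l}y_2),\qquad\tau=\frac{2^{-L}}{80(L+1)}.$$
Let $\nu_R$ have distribution function $\tau\psi_R$. For any signs $\sigma_R$, the density of $\sum_R\sigma_R\nu_R$ is bounded in absolute value by $4\pi^22^L(L+1)\tau<1/2$. Thus $\lambda+\sum_R\sigma_R\nu_R$ lies in $\mathcal P$.

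*Information.* For an orthant $D$, at most $L+1$ of the numbers $\nu_R(D)$ are nonzero, and each is at most $\tau$ in absolute value. Take independent uniform signs. Independence and (4) give
$$I(\sigma;\text{transcript})\le\sum_RI(\sigma_R;\text{transcript}\mid\sigma_{-R})\le\mathbb E_\sigma\sum_R\mathrm{KL}(P_\sigma\|P_{\sigma^R})\le256N(L+1)\tau^2\le\frac S{25}.$$
A Hamming ball of radius $S/4$ has prior mass at most $e^{-S/8}$. By Fano's inequality, every rule gets at least $S/4$ signs wrong with probability at least $1/2$.

*Separation.* Suppose $\sigma$ and $\sigma'$ differ in at least $S/4$ places. Consider the Riesz product
$$\Psi=\prod_{l=0}^L\Big(1+\sum_{R\in\mathcal R_l}\sigma_R\operatorname{sign}\psi_R\Big)\ge0 .$$
Take a nonconstant term in its expansion, with largest level $l_1$ and smallest level $l_0$. Its integral in $y_1$ vanishes over every dyadic interval of length at least $2^{-l_1}$. Its integral in $y_2$ vanishes over every dyadic interval of length at least $2^{l_0-L}$. Every level $l$ satisfies $l\le l_1$ or $l\ge l_0$. It follows that $\Psi$ is a probability density with uniform marginals, and that it gives every $R$ mass $2^{-L}$.

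Almost everywhere on $\{\Psi>0\}$ we have $\sigma_R\psi_R=|\psi_R|$. Put $\delta=1/16$. By uniformity of the marginals, at each level the $\Psi$-probability that one of the two sines is below $\delta$ in absolute value is at most $2\delta$. Therefore
$$\int\sum_R(\sigma_R-\sigma'_R)\psi_R\,\Psi=2\sum_{R:\,\sigma_R\ne\sigma'_R}\int|\psi_R|\,\Psi\ge2\delta^2\Big(\frac{2^{-L}S}4-2\delta(L+1)\Big)=\frac{L+1}{1024}.$$
The two CDFs are thus at least $\tau(L+1)/1024\asymp2^{-L}$ apart. Decoding $\widehat F$ to its nearest hypothesis proves (b).

**Part (c).** Put $p=\lceil\log N\rceil$ and $\omega=100p$. Let $\zeta$ be the convolution of $\mathbf 1_{[3/8,5/8]}$ with $p+1$ centred uniform densities of width $1/(8(p+1))$. Then $0\le\zeta\le1$, its support lies in $[5/16,11/16]$, and it equals one on $[7/16,9/16]$. Moreover, $|\zeta^{(l)}|\le(32p)^l$ for $l\le p$.

Let $\nu$ have density
$$\zeta(x_1)\,\zeta(x_2)\sin\big(\omega(x_1-x_2)\big)$$
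in the first two coordinates. It has total mass zero by antisymmetry, and $\lambda+\nu\in\mathcal P$. It gives mass $4/\omega^2$ to the rectangle
$$\Big[\frac12,\frac12+\frac\pi\omega\Big]\times\Big[\frac12-\frac\pi{2\omega},\frac12+\frac\pi{2\omega}\Big].$$
At one of the four corners, the CDFs of $\lambda$ and $\lambda+\nu$ therefore differ by at least $\omega^{-2}$.

Let $D=\{w\cdot x\le s\}$ with $w\ge0$. Put $v=(w_2,-w_1,0,\dots,0)/(w_1+w_2)$, or $v=(1,0,\dots,0)$ if $w_1=w_2=0$. The half-space is invariant under translation along $v$, and $v_1-v_2=|v_1|+|v_2|=1$. Integrating by parts $p$ times along $v$ gives
$$|\nu(D)|\le\omega^{-p}\sup\big|\partial_v^p\big(\zeta(x_1)\zeta(x_2)\big)\big|\le(32p/\omega)^p\le e^{-p}\le1/N .$$
By (4), the two transcript laws have divergence at most $64/N$ under every adaptive design with questions in $\mathcal H$. Le Cam's two-point bound gives risk $\gtrsim\omega^{-2}\asymp1/\log^2N$. ∎
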